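# On the Depth and Width at which Self-Attention Expresses Convolutional Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A self-attention layer with $K^2$ heads can express any $K\times K$ convolution, and for a single layer this number is known to be optimal. Must a deep network pay it at every layer? We show that it need not. Every convolutional network with $L$ layers and $D$ channels is computed exactly by a transformer with $L+1$ layers and $2K-1$ heads of dimension $D$ per layer. We also prove that the saving is impossible without the additional layer. For networks with sufficiently many channels, we determine the smallest sufficient width at every depth $T$, up to absolute constants. It is $K^2D(L/T)^2$ for $T\le L$ and $D+KD\sqrt{L/T}$ for $T>L$, so it drops by a factor of order $K$ between depths $L$ and $L+1$. The lower bounds allow content-based attention with relative positional encoding, and feed-forward networks of unlimited size.

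## 1 Introduction

Cordonnier, Loukas and Jaggi (2020) proved that self-attention with relative positional encoding can express convolution. Their construction assigns one head to each of the $K^2$ pixels of the kernel. It has since been used to convert trained convolutional networks (CNNs) into attention models (d'Ascoli et al., 2021). Li et al. (2021) showed that, with one token per pixel and at least $K^2$ channels, a single layer cannot use fewer heads.

These results concern one layer. Applied layer by layer to a CNN of depth $L$ with $D$ channels, the construction gives a transformer of depth $L$ whose concatenated heads have dimension $K^2D$. But a transformer does not have to store the CNN's feature maps one pixel per token. Its feed-forward networks might also do some of the work.

*How wide must a transformer of a given depth be to express a whole convolutional network?*

**Contributions.** We answer this question, up to constant factors, at every depth.

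I. With one additional layer, $2K-1$ heads per layer replace the $K^2$ heads, at the same head dimension. This means 5 heads instead of 9 for $3\times3$ kernels, and 13 instead of 49 for $7\times7$ kernels.

The heads attend softly to thin stripes of pixels, which alternate between vertical and horizontal from one layer to the next.

II. Without the additional layer, width $\Omega(K^2D)$ is necessary. With it, width $\Omega(KD)$ is necessary. Both bounds are part of a tight trade-off between depth and width.

So the construction of Cordonnier et al. has the optimal order of width at depth $L$, and is too wide by a factor of order $K$ at depth $L+1$.

## 2 Background on Convolution and Attention

### 2.1 Convolutional Networks

An image $X$ assigns a row vector $X_q\in\mathbb R^D$ to each pixel $q\in\mathbb Z^2$. Fix a kernel size $K=2r+1\ge3$. A convolution is a map

$$\operatorname{Conv}(X)_q=\sum_{\delta\in\{-r,\dots,r\}^2}X_{q+\delta}W_\delta+b,\qquad W_\delta\in\mathbb R^{D\times D}.$$

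An *$(L,K,D)$-CNN* is a composition of $L$ maps of the form $X\mapsto\operatorname{ReLU}(\operatorname{Conv}(X))$.

The *symbol* of a linear map $X\mapsto(\sum_\delta X_{q+\delta}M_\delta)_q$ is the matrix Laurent polynomial $\sum_\delta M_\delta\lambda^\delta$, where $\lambda^\delta=\lambda_1^{\delta_1}\lambda_2^{\delta_2}$. Symbols multiply under composition. Likewise, the symbol of a linear functional $X\mapsto\sum_kX_kg_k$ is the column $\sum_kg_k\lambda^k$.

### 2.2 Self-Attention with Relative Positions

A layer with $N_h$ heads of dimension $D_h$, acting on tokens in $\mathbb R^w$, computes

$$\operatorname{MHSA}(X)_q=\sum_{h=1}^{N_h}\ \sum_{\delta\in S_h}\operatorname{softmax}\big(A^{(h)}_{q,:}\big)_\delta\;X_{q+\delta}V_hO_h+b .$$

Here $V_h\in\mathbb R^{w\times D_h}$ and $O_h\in\mathbb R^{D_h\times w}$. The softmax is taken over a finite nonempty set of shifts $S_h\subset\mathbb Z^2$. The score $A^{(h)}_{q,\delta}$ is any continuous function of $X_q$ and $X_{q+\delta}$. This function may depend on $h$ and $\delta$, but not on $q$. Quadratic, learned and rotary encodings are all covered, with or without content terms.

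A head is *hard* if $S_h$ is a single shift. The *radius* of a model is the largest $\|\delta\|_\infty$ used by any head.

### 2.3 Depth and Width of a Transformer

A transformer of *depth* $T\ge1$ and *width* $w$ computes

$$X^0_q=\Phi_0(X_q),\qquad Y^t=X^{t-1}+\operatorname{MHSA}_t(X^{t-1}),\qquad X^t_q=\Phi_t(Y^t_q)\qquad(1\le t\le T).$$

The input and the output $X^T$ have $D$ channels. All other tokens lie in $\mathbb R^w$, and every layer satisfies $N_hD_h\le w$.

Each token-wise map $\Phi_t$ is any finite composition of differentiable maps and coordinate-wise ReLUs, with no bound on its size. This covers residual feed-forward networks, GELU, and layer normalization with a positive stabilizing constant. Pre-normalization is covered at twice the width, by storing a normalized copy of each token. The depth can always be increased by inserting identity layers.

A transformer *expresses* a CNN if the two agree on every image.

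## 3 Self-Attention as a Convolutional Network

This section shows that a number of heads linear in $K$ suffices at almost the depth of the CNN.

**Theorem 1.** *Every $(L,K,D)$-CNN is expressed by a transformer of depth $L+1$ and width $2KD$, with at most $2K-1$ heads of dimension $D$ in each layer. The scores depend only on relative position. The embedding and readout are linear, and each feed-forward network is residual with one hidden ReLU layer of size $4KD$.*

In the construction, each token holds $K$ consecutive pixels of the current feature map. Lemma 1 gives a condition under which one attention layer turns a row of inputs into a column of outputs. The next layer turns columns back into rows, so only the first row has to be gathered separately. Lemma 2 meets the condition with $2K-1$ heads.

The construction adapts to the usual conventions:

- *Positional encoding.* Each score is a function of $\delta_1$ plus a function of $\delta_2$, as with the learned row and column encodings of Ramachandran et al. (2019). On finite images, the restriction to $S_h$ can be replaced by a score penalty tending to infinity, as in Cordonnier et al.
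- *Padding.* The construction is local. A finite image can be padded and the output cropped.
- *Activation.* ReLU can be replaced by any activation that the token-wise maps are able to apply.

**Remark on sequences.** The proof only adds shifts. Replacing the unit vectors $e_1,e_2$ by the integers $1,K$ shows that $2K-1$ heads also suffice for one-dimensional networks with kernels of length $K^2$.

### Proof of Theorem 1

Write $\operatorname{row}(X)_q=(X_{q+ie_1})_{|i|\le r}$ and $\operatorname{col}(X)_q=(X_{q+pe_2})_{|p|\le r}$. Both are vectors in $\mathbb R^{KD}$.

**Lemma 1.** *Suppose that there are positive probability vectors $a_1,\dots,a_{N_h}$ on $\{-2r,\dots,2r\}$ and real numbers $v_{h,j},o_{h,p}$ with*

$$\sum_{h=1}^{N_h}a_h(k)\,v_{h,j}\,o_{h,p}=\mathbb 1\{k=j+p\}\qquad\text{for } |j|,|p|\le r,\ |k|\le2r.\tag{1}$$

*Then, for every convolution, an attention layer with $N_h$ heads of dimension $D$ maps $\operatorname{row}(X)$ to $\operatorname{col}(\operatorname{Conv}(X))$. The same holds with rows and columns exchanged.*

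*Proof.* Let $\overline W_j\in\mathbb R^{KD\times D}$ stack the matrices $W_{(i,j)}$ for $|i|\le r$. Then

$$\operatorname{Conv}(X)_{q+pe_2}=\sum_{|j|\le r}\operatorname{row}(X)_{q+(j+p)e_2}\overline W_j+b .$$

Let head $h$ give the shift $ke_2$ the score $\log a_h(k)$, for $|k|\le 2r$. Set $V_h=\sum_jv_{h,j}\overline W_j$, and let block $p$ of $O_h$ be $o_{h,p}\mathrm{Id}_D$. Block $p$ of the output at $q$ is

$$\sum_{k,j}\Big(\sum_ha_h(k)v_{h,j}o_{h,p}\Big)\operatorname{row}(X)_{q+ke_2}\overline W_j=\sum_j\operatorname{row}(X)_{q+(j+p)e_2}\overline W_j .$$

Adding the bias $b$ to every block finishes the proof. The other direction is symmetric. ∎

Identity (1) is a bilinear algorithm for multiplying polynomials, with the extra requirement that one family of factors consists of attention probabilities. The interpolation algorithm of Toom and Cook (see Winograd, 1980) meets this requirement when all its nodes are negative.

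**Lemma 2.** *Condition (1) can be met with $N_h=2K-1$.*

*Proof.* For $1\le h\le 2K-1$, let $P_h(z)=\prod_{i\ne h}(z+i)$, where $i$ ranges over $1,\dots,2K-1$. This polynomial has degree $4r$ and positive coefficients. Lagrange interpolation at the points $-h$ gives

$$z^m=\sum_h(-h)^m\frac{P_h(z)}{P_h(-h)}\qquad(0\le m\le4r).$$

Let $a_h(k)$ be the coefficient of $z^{k+2r}$ in $P_h(z)/P_h(1)$, and set

$$v_{h,j}=(-h)^{j+r},\qquad o_{h,p}=(-h)^{p+r}\,\frac{P_h(1)}{P_h(-h)}.$$

Taking $m=j+p+2r$ and comparing coefficients yields (1). ∎

To prove Theorem 1, split each token into two halves $(y,z)$ of dimension $KD$. The embedding puts the input pixel in one block of $y$ and zeros elsewhere. The first layer writes $\operatorname{row}(X)$ into $z$ with $K$ hard heads, and then applies $(y,z)\mapsto(z,0)$.

Each of the next $L$ layers reads $y$ and, by Lemmas 1 and 2, writes the next column or row of pre-activations into $z$. It then applies $(y,z)\mapsto(\operatorname{ReLU}(z),0)$. The readout selects the central block of $y$. Both token-wise maps equal the identity plus a linear function of the $4KD$ units $\operatorname{ReLU}(\pm y)$ and $\operatorname{ReLU}(\pm z)$. ∎

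**Remark on the size of the weights.** The coefficients in Lemma 2 grow quickly with $K$. A constant factor more heads avoids this. With $n=2K-1$, the right side of (1) equals $\frac1n\sum_{h=0}^{n-1}\cos(2\pi h(k-j-p)/n)$. Expand each term into four products of sines and cosines, and write each factor $f(k)$ as $(2+f(k))-2$. This gives (1) with $8n$ heads, $|v_{h,j}|\le1$ and $|o_{h,p}|\le3$.

## 4 Lower Bounds

We now show that neither the order of the width nor the depth in Theorem 1 can be improved.

**Theorem 2.** *Let $D\ge K^2L$. There is an $(L,K,D)$-CNN such that every transformer of depth $T$ expressing it has width*

$$w\ge\max\big\{D,\ 0.4\,KD\sqrt{L/T}\big\}.$$

**Theorem 3.** *Let $D\ge\max\{100,K^2L\}$. There is an $(L,K,D)$-CNN such that every transformer of depth $T\le L$ and radius at most $2^{D/16}$ expressing it has width*

$$w>\frac{(K-1)^2D}{225}\,\max\Big\{1,\frac{L}{3T}\Big\}^2.$$

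The condition on the radius is mild. For $D=400$ it allows shifts of $2^{25}$ pixels. Together with Theorem 1 and two simple constructions in Appendix B, these bounds give the whole trade-off.

**Corollary 1.** *Let $D\ge\max\{100,K^2L\}$. Let $w^*(T)$ be the least width at which transformers of depth $T$ and radius at most $2^{D/16}$ express all $(L,K,D)$-CNNs. Then, with absolute implied constants,*

$$w^*(T)=\begin{cases}\Theta\big(K^2D\,(L/T)^2\big)&\text{if } T\le L,\\[2pt] \Theta\big(D+KD\sqrt{L/T}\big)&\text{if } T>L.\end{cases}$$

We will use twice the fact that $n$ real numbers that are algebraically independent over $\mathbb Q$ cannot all lie in a field generated over $\mathbb Q$ by fewer than $n$ numbers.

### 4.1 Removing Content from the Scores

A map is *linear on a set* if it agrees there with a linear map. Call a map *conic* if there are finitely many nonzero linear functionals, its *walls*, such that it is linear on each set where all walls have constant sign in $\{-,0,+\}$. Conic maps are positively homogeneous. They are closed under composition: take the walls of the inner map, together with the pullbacks of the outer walls by its linear pieces.

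Call a transformer *conic* if its token-wise maps are conic, its attention probabilities depend only on $\delta$, and it has no biases. The map $X^{t-1}\mapsto Y^t$ then has a symbol of the form

$$\mathrm{Id}+V^t\operatorname{diag}(a^t(\lambda))\,O^t,\qquad V^t,O^t\in\mathbb R^{w\times w}.\tag{2}$$

Here $a^t(\lambda)$ lists the symbols of the heads' attention patterns, each repeated $D_h$ times, and is padded with zeros.

**Lemma 3.** *If a transformer expresses a CNN without biases, then so does a conic transformer of the same depth, width and radius.*

*Proof.* Feed the transformer $\varepsilon X$ and let $\varepsilon\downarrow0$. We claim that at every stage the token at $q$ has the form $c+\varepsilon\xi_q+o(\varepsilon)$, with $c$ independent of $q$ and $X$.

A differentiable map acts on $\xi_q$ by its Jacobian at $c$. A ReLU acts on a coordinate of $\xi_q$ as the identity, as zero or as ReLU, according to whether that coordinate of $c$ is positive, negative or zero.

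By continuity, the attention probabilities of head $h$ are $a_h(\delta)+o(1)$, with $a_h$ independent of $q$ and $X$. They sum to one, so the head's average of the tokens is $c+\varepsilon\sum_\delta a_h(\delta)\xi_{q+\delta}+o(\varepsilon)$.

This proves the claim, and shows that the first-order terms are computed by a conic transformer. The CNN $f$ satisfies $f(\varepsilon X)=\varepsilon f(X)$, so the final first-order term is $f(X)$. ∎

### 4.2 Proof of Theorem 2

Take a CNN without biases whose weights are positive and algebraically independent. Let $F_1,\dots,F_L$ be the symbols of its convolutions, and let $P=F_1\cdots F_L$.

*The product has many independent coefficients.* Substitute $\lambda=(u,u^K)$. Up to a power of $u$, each $F_\ell$ becomes a matrix polynomial of degree $K^2-1$ whose coefficients are the kernel matrices. The product has $n=L(K^2-1)+1$ matrix coefficients.

Consider the multiplication map at a point $(f_1\mathrm{Id},\dots,f_L\mathrm{Id})$, where the $f_\ell$ are pairwise coprime scalar polynomials of degree $K^2-1$. Its differential is $(E_\ell)\mapsto\sum_\ell E_\ell\prod_{i\ne\ell}f_i$, which is surjective by partial fractions. Hence the $nD^2$ scalar coefficients of the product are algebraically independent polynomials in the weights. For our weights, they are algebraically independent numbers.

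*The transformer has few.* By Lemma 3, assume that the transformer is conic. Feed it the images $X_q=\lambda^qx$, where $\lambda\in\mathbb R^2$ and $x\in\mathbb R^D$ are positive. The CNN returns $\lambda^qxP(\lambda)$. By homogeneity, every token of the transformer at $q$ is $\lambda^q$ times the corresponding token at the origin.

Suppose that the argument of $\Phi_t$ at the origin is a Laurent polynomial in $(\lambda,x)$ on some open ball. Each wall of $\Phi_t$, evaluated at this argument, either vanishes identically or is nonzero on a dense open subset. So on a smaller ball $\Phi_t$ acts as a fixed matrix $M_t$. By induction and (2),

$$P(\lambda)=M_0\prod_{t=1}^T\big(\mathrm{Id}+V^t\operatorname{diag}(a^t(\lambda))O^t\big)M_t$$

on an open set, and therefore identically. Since $\det P\not\equiv0$, we get $w\ge D$.

The coefficients of $P(u,u^K)$ are rational combinations of its values at $u=1,\dots,n$. These values lie in the field generated by at most $(3T+1)w^2$ matrix entries and the $nTw$ coordinates of the vectors $a^t(u,u^K)$. As $n\le K^2L\le w$,

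$$\tfrac89K^2LD^2\le nD^2\le4Tw^2+nTw\le5Tw^2 .$$

The theorem follows, since $\sqrt{8/45}>0.4$. ∎

### 4.3 Proof of Theorem 3

The preceding count barely distinguishes depth $L$ from depth $L+1$. Here we find instead an open set of images on which the transformer is linear and the CNN is not. We build it one layer at a time. At each step we choose an activation pattern of the CNN whose next kinks no token can locate.

**The hard network.** Set $d=\lfloor D/8\rfloor\ge D/9$ and

$$m_j=(K-1)^2j^2d .$$

Identify an image with $d$ channels with a scalar array, by placing channel $c\in\{0,\dots,d-1\}$ of pixel $q$ at position $(dq_1+c,q_2)$. Let $\partial$ be the finite difference operator on such arrays with symbol

$$u_1^{-rd}(1-u_1)^{2rd}\;u_2^{-r}(1-u_2)^{2r}.$$

On images, $\partial$ is a $K\times K$ convolution that sends constant images to zero.

Let $G\in\mathbb R^{4d\times d}$ be a Vandermonde matrix with distinct nodes, so that any $d$ of its rows are independent. Let $Z^1$ be the convolution of $X$ with symbol

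$$F(\lambda)=(1-\lambda_1)\sum_{\delta_1=-r}^{r-1}\sum_{\delta_2=-r}^{r}\widetilde W_\delta\lambda^\delta,$$

where the matrices $\widetilde W_\delta\in\mathbb R^{D\times4d}$ have algebraically independent entries. With absolute values taken entrywise, define

$$Z^2=\partial\big(|Z^1|G\big),\qquad Z^{\ell+1}=\partial|Z^\ell|\quad(\ell\ge2).$$

Layer $\ell$ of the CNN outputs $\operatorname{ReLU}(Z^\ell)$ and $\operatorname{ReLU}(-Z^\ell)$, padded with zeros to $D$ channels. These two parts sum to $|Z^\ell|$, so this is an $(L,K,D)$-CNN without biases.

**Lemma 4.** *Every nontrivial finite linear combination of output coordinates of $\partial^j$ has more than $m_j$ nonzero coefficients as a functional of the input. In particular, these output coordinates are linearly independent.*

*Proof.* We use a classical observation of Hajós. If a Laurent polynomial $\sum_{i=1}^nc_iu^{k_i}$ with distinct exponents has a root of multiplicity at least $n$ at $1$, then $\sum_ic_ik_i^p=0$ for $0\le p<n$. Hence all $c_i$ vanish. So a nonzero multiple of $(1-u)^a$ has more than $a$ terms.

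The coefficient array of our combination is a nonzero multiple of $(1-u_1)^a(1-u_2)^b$, with $a=(K-1)dj$ and $b=(K-1)j$. A nonzero column has more than $b$ terms, so more than $b$ rows are nonzero. Each of these rows has more than $a$ terms, and $ab=m_j$. ∎

The next lemma says that random signs move a space of dense vectors away from any fixed small subspace. It matters that the bound does not depend on the ambient dimension. We write $\odot$ for the entrywise product.

**Lemma 5.** *Let $\mathcal C,\mathcal V\subseteq\mathbb R^n$ be subspaces. Suppose that every nonzero vector of $\mathcal C$ has more than $m$ nonzero entries, and that $\dim\mathcal V\le w\le m/25$. For uniformly random $s\in\{\pm1\}^n$,*

$$\Pr\big[(s\odot\mathcal C)\cap\mathcal V\ne\{0\}\big]\le2^{-m/2}.$$

*Proof.* Let $B_m(v)$ be the set of the first $m$ indices in the support of $v$, or the whole support if it is smaller. We first show, by induction on $m+w$, that $B_m$ takes at most $\binom{m+w}{w}$ values on any space of dimension at most $w$.

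This is clear if $m=0$ or the space is zero. Otherwise, let $i$ be the first coordinate that does not vanish on the whole space. The vectors with $v_i=0$ form a space of smaller dimension and give at most $\binom{m+w-1}{w-1}$ values. For the other vectors, $B_m(v)=\{i\}\cup B_{m-1}(v_{>i})$, which gives at most $\binom{m+w-1}{w}$ values. Pascal's rule completes the induction.

Now suppose that $0\ne v\in\mathcal V$ and $s\odot v\in\mathcal C$. Then $B=B_m(v)$ has size $m$, and there are at most $\binom{m+w}{w}$ possibilities for it. Fix $B$ and the signs outside $B$. No nonzero vector of $\mathcal C$ is supported in $B$, so there is a linear map $\psi$ with $g_B=\psi(g_{B^c})$ for all $g\in\mathcal C$. Therefore

$$v_B-\psi(s_{B^c}\odot v_{B^c})=(\mathbf 1-s_B)\odot v_B .$$

The right side has support $\{i\in B:s_i=-1\}$. The left side lies in a fixed subspace of $\mathbb R^B$ of dimension at most $w$. By the same count, at most $\binom{m+w}{w}$ of the $2^m$ choices of $s_B$ are possible. The probability is thus at most

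$$\binom{m+w}{w}^22^{-m}\le(26e)^{2m/25}\,2^{-m}\le2^{-m/2}.\qquad∎$$

**The invariant.** Suppose that a transformer as in Theorem 3 expresses the hard network. By Lemma 3 we take it to be conic. Put $R=\lfloor2^{D/16}\rfloor$. Let $Q_t$ and $\Omega_\ell$ be the squares of pixels centered at the origin with radii $(T-t)R$ and $(L-\ell)r$. They contain all tokens and all CNN units that can affect the output at the origin.

From now on, $X^t$ and $Y^t$ are restricted to $Q_t$, and $Z^\ell$ is restricted to $\Omega_\ell$. We regard them as functions on the finite-dimensional space $E$ of images supported on $Q_0\cup\Omega_0$.

Since $T\le D/9$ and $D\ge100$, we have $2TR+1\le(D/3)2^{D/16}\le2^{D/8-1}<2^d$. As $m_j\ge4d$,

$$|Q_t|\,2^{-m_j/2}<1\qquad\text{for all $t$ and all } j\ge1.\tag{3}$$

Let $\mathcal P(t,\ell)$ be the following statement:

> There is an open set $U\subseteq E$ on which $X^t$ is linear, on which $Z^\ell$ agrees with a surjective linear map, and which contains a zero of $Z^\ell$.

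We record three facts.

(a) *$\mathcal P(0,1)$ holds.* Choose $x$ on no wall of $\Phi_0$. Let $U_0$ be a small neighborhood of the image that equals $x$ on $Q_0\cup\Omega_0$. On $U_0$ we have $X^0_q=X_qM_0$ for a single matrix $M_0$. The map $Z^1$ vanishes at that image because $F(1,1)=0$. It is surjective because the columns of $F$ are independent over the field $\mathbb R(\lambda)$ of rational functions.

(b) *$\mathcal P(t,\ell)$ implies $\mathcal P(t,\ell+1)$ for $\ell<L$.* By surjectivity, $U$ contains a point where all entries of $Z^\ell$ equal some small $\eta>0$. There $Z^{\ell+1}=0$. Near this point, $Z^{\ell+1}$ is a composition of surjective linear maps.

(c) *$\mathcal P(T,\ell)$ fails for every $\ell\le L$.* By (b), it suffices to consider $\ell=L$. The output $X^T$ contains $\operatorname{ReLU}(Z^L)$, which is not linear near a zero of a surjective linear map $Z^L$.

We will contradict (c) by showing that the invariant survives each narrow layer. Whenever $X^{t-1}$ is linear on an open set $U$, so is $Y^t$. We then write $\mathcal V_q$ for the space of linear functionals on $E$ spanned by the $w$ coordinates of $Y^t_q$.

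**Lemma 6.** *Let $X^{t-1}$ be linear on $U$. Let $\zeta$ be a linear map on $E$ with a zero in an open set $U'\subseteq U$. Suppose that the span of the coordinates of $\zeta$ meets $\mathcal V_q$ only in $0$, for every $q\in Q_t$. Then $X^t$ is linear on an open subset of $U'$ that contains a zero of $\zeta$.*

*Proof.* Composing the walls of $\Phi_t$ with the maps $Y^t_q$ gives finitely many functionals, each in some $\mathcal V_q$. By assumption, none of the nonzero ones vanishes on all of $\ker\zeta$. So they are simultaneously nonzero at some point of $U'\cap\ker\zeta$. Near that point every wall has constant sign at every token, and $X^t$ is linear. ∎

**Lemma 7.** *Let $t<T$, $j\ge1$, $2\le\ell\le L-j$ and $w\le m_j/25$. Then $\mathcal P(t,\ell)$ implies $\mathcal P(t+1,\ell+j)$.*

*Proof.* Let $U$ witness $\mathcal P(t,\ell)$, and let $\zeta$ be the linear map equal to $Z^\ell$ on $U$. The spaces $\mathcal V_q$ for $q\in Q_{t+1}$ are now fixed.

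There is an array $y$ on $\Omega_\ell$ such that $y,\partial y,\dots,\partial^{j-1}y$ are positive and $\partial^jy=0$. To find it, start with the constant $1$ on $\Omega_{\ell+j-1}$. Then repeatedly take a preimage under $\partial$, which exists by Lemma 4, and add a large constant.

For each sign array $s$, the set $U$ contains a point where $\zeta=\eta\,s\odot y$ for some small $\eta>0$. Near this point, $Z^{\ell+j}$ equals

$$\zeta_s=\partial^j(s\odot\zeta).$$

This map is linear and surjective, and it vanishes at the point.

The coordinates of $\zeta$ are independent functionals, so we use them as a basis of their span $\mathcal Z$. In this basis the coordinates of $\zeta_s$ span $s\odot\mathcal C$, where $\mathcal C$ is spanned by the coefficient arrays of the outputs of $\partial^j$. By Lemma 4, we can apply Lemma 5 with $m=m_j$ to $\mathcal C$ and each $\mathcal V_q\cap\mathcal Z$. By (3), some $s$ makes all the intersections trivial. Lemma 6, applied to $\zeta_s$ near the corresponding point, gives $\mathcal P(t+1,\ell+j)$. ∎

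The exact threshold needs one more fact. The first attention layer reads raw pixels, and a narrow one cannot complete even the first convolution. This leads to the next lemma, proved in Appendix A.

**Lemma 8.** *If $T=L$ and $w\le m_1/25$, then $L\ge2$ and $\mathcal P(2,2)$ holds.*

We can now finish the proof. Suppose that $w\le m_1/25$, and insert identity layers so that $T=L$. Lemma 8, followed by Lemma 7 with $j=1$, gives $\mathcal P(L,L)$. This contradicts (c). Hence $w>m_1/25\ge(K-1)^2D/225$.

If $L>3T$, return to the original transformer and let $j=\lfloor(L-2)/T\rfloor\ge L/T-2\ge L/(3T)$. Facts (a) and (b) give $\mathcal P(0,2)$. If $w\le m_j/25$, then $T$ applications of Lemma 7 give $\mathcal P(T,2+Tj)$, again contradicting (c). Hence $w>m_j/25\ge(K-1)^2Dj^2/225$. ∎

## 5 Related Work

The closest results are the construction of Cordonnier et al. (2020) and the matching single-layer lower bound of Li et al. (2021). Li et al. also show that nine heads suffice when tokens are patches of side greater than $K/2$. That model has fewer tokens, each of dimension $\Omega(K^2D)$, whereas we keep one token per pixel. Duvvuri et al. (2026) obtain a square-root saving in heads for polynomial filters, using a modified attention mechanism without softmax. Theorem 1 uses ordinary softmax heads.

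The interpolation identity behind Lemma 2 is classical (Winograd, 1980), and Lavin and Gray (2016) used it to speed up CNNs. Attention along rows and columns appears in Ho et al. (2019). Our construction realizes the interpolation step by attention probabilities, and arranges that each layer outputs exactly the layout that the next one needs. The blocking in Appendix B and the count in Theorem 2 follow the ideas of Paterson and Stockmeyer (1973). The exponential images make that count independent of the size of the feed-forward networks.

Depth lower bounds for transformers include conditional results from parallel computation (Sanford et al., 2024), results for decoders of bounded precision (Chen et al., 2024), and results for one layer at infinite precision (Kozachinskiy, 2024). Theorem 3 is unconditional and covers any number of layers without a causal mask. It relies on exact equality on real inputs, so it implies no Boolean circuit lower bound. Lemma 3 is analogous to the removal of biases from ReLU networks in Hertrich et al. (2021). Hiding one step of a computation per round by random choices is in the spirit of Nemirovski (1994).

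## 6 Conclusion

At the depth of the CNN, a transformer needs width of order $K^2D$. One more layer lowers this to order $KD$, with $2K-1$ heads per layer. Beyond that point the width falls only with the square root of the depth, until it reaches order $D$.

The lower bounds concern exact expression of CNNs with many channels, by translation-equivariant models on the unbounded grid. They make no claim about approximation or about absolute positional encodings. The constant in Theorem 3 is small, so it separates depths $L$ and $L+1$ only for large $K$, although Theorem 1 saves heads already at $K=3$. We leave open whether hard heads can match Theorem 1, and whether training finds the stripe construction.

## References

- L. Chen, B. Peng and H. Wu. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975, 2024.
- J.-B. Cordonnier, A. Loukas and M. Jaggi. On the relationship between self-attention and convolutional layers. *ICLR*, 2020.
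- S. d'Ascoli, L. Sagun, G. Biroli and A. Morcos. Transformed CNNs: recasting pre-trained convolutional layers with self-attention. arXiv:2106.05795, 2021.
- S. S. Duvvuri, C. Ekbote et al. Interleaved head attention. arXiv:2602.21371, 2026.
- C. Hertrich, A. Basu, M. Di Summa and M. Skutella. Towards lower bounds on the depth of ReLU neural networks. *NeurIPS*, 2021.
- J. Ho, N. Kalchbrenner, D. Weissenborn and T. Salimans. Axial attention in multidimensional transformers. arXiv:1912.12180, 2019.
- A. Kozachinskiy. Lower bounds on transformers with infinite precision. arXiv:2412.20195, 2024.
- A. Lavin and S. Gray. Fast algorithms for convolutional neural networks. *CVPR*, 2016.
- S. Li, X. Chen, D. He and C.-J. Hsieh. Can vision transformers perform convolution? arXiv:2111.01353, 2021.
- A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity* 10, 1994.
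- M. Paterson and L. Stockmeyer. On the number of nonscalar multiplications necessary to evaluate polynomials. *SIAM Journal on Computing* 2, 1973.
- P. Ramachandran et al. Stand-alone self-attention in vision models. *NeurIPS*, 2019.
- C. Sanford, D. Hsu and M. Telgarsky. Transformers, parallel computation, and logarithmic depth. *ICML*, 2024.
- S. Winograd. *Arithmetic Complexity of Computations*. SIAM, 1980.

# Appendix

## A The First Two Layers

We prove Lemma 8. On the set $U_0$ from fact (a), the map $Y^1$ is linear with symbol

$$\Psi(\lambda)=M_0\big(\mathrm{Id}+V^1\operatorname{diag}(a^1(\lambda))O^1\big).$$

For $q\in Q_1$, the functionals in $\mathcal V_q$ have symbols $\lambda^q\Psi\beta$ with $\beta\in\mathbb R^w$. Let $\mathcal K\subseteq\mathbb R(\lambda)^{4d}$ be the span, over $\mathbb R(\lambda)$, of all $\gamma$ such that $F\gamma=\Psi\beta$ for some $\beta\in\mathbb R^w$.

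**Step 1: $\dim\mathcal K<d$.** Otherwise $F\Gamma=\Psi H$ for a $4d\times d$ matrix $\Gamma$ of rank $d$ over $\mathbb R(\lambda)$ and a matrix $H\in\mathbb R^{w\times d}$. Fix a nonzero $d\times d$ minor of $\Gamma$.

Choose a $(K-1)\times K$ product grid of rational points $\lambda$. A generic choice avoids the poles of $\Gamma$, the zeros of the minor, and the zeros of $\lambda_1\lambda_2(1-\lambda_1)$. The grid has $n=K(K-1)$ points. By interpolation, the $4ndD$ entries of the matrices $\widetilde W_\delta$ are rational combinations of the values of $F$ on the grid.

At each grid point, $F\Gamma=\Psi H$ can be solved for $d$ columns of $F$. So all these values lie in the field generated by:

- for each point, the other $3d$ columns of $F$, the entries of $\Gamma$ and the coordinates of $a^1$;
- the entries of the three constant matrices $M_0H$, $M_0V^1$ and $O^1H$.

Algebraic independence gives

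$$4ndD\le n(3dD+4d^2+w)+Dd+Dw+wd .$$

Using $4d\le D/2$ and $6\le n\le D$, we obtain

$$\tfrac13ndD\le nd(D-4d)-Dd\le w(n+D+d)\le3wD .$$

Thus $w\ge nd/9>m_1/25$, a contradiction.

**Step 2: the first layer misses the kinks of half the channels.** Enlarge $\mathcal K$ to a space of dimension $d$, and now let $\Gamma$ be a basis matrix for this space. Choose a set $J_1$ of $d$ rows with $\det\Gamma_{J_1}\ne0$, and any set $J_2$ of $d$ other rows. Put $J=J_1\cup J_2$, and let $I$ be the remaining $2d$ channels. The determinant

$$\det\big[\,\Gamma_J\ \big|\ \operatorname{diag}(\sigma)G_J\,\big]\tag{4}$$

has degree at most one in each coordinate of $\sigma\in\mathbb R^J$. Its coefficient of $\prod_{i\in J_2}\sigma_i$ is $\pm\det\Gamma_{J_1}\det G_{J_2}\ne0$. So (4) is nonzero for some $\sigma\in\{\pm1\}^J$, which we fix. Define the linear map

$$\zeta=\Big(Z^1_I,\ \ \partial\big((\sigma\odot Z^1_J)G_J\big)\Big).$$

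Its two parts are taken on $\Omega_1$ and $\Omega_2$, and the second is omitted if $L=1$.

A combination of the coordinates of $\zeta$ has symbol $F\gamma$, where $\gamma_J$ lies in the column space of $\operatorname{diag}(\sigma)G_J$ over $\mathbb R(\lambda)$. If the combination belongs to some $\mathcal V_q$, then $F\gamma=\lambda^q\Psi\beta$. So $\gamma\in\mathcal K$, and $\gamma=\Gamma\alpha$ for some $\alpha$. Since (4) is nonzero, $\alpha=0$ and the combination is zero.

Let $U'$ be the open subset of $U_0$ where $\sigma\odot Z^1_J>0$ at all pixels of $\Omega_1$. By surjectivity of $Z^1$, it contains a point with $Z^1_I=0$ and $Z^1_J=\eta\sigma$ at every pixel, for some small $\eta>0$. This point is a zero of $\zeta$. Lemma 6 gives an open set $U_1\subseteq U'$ on which $X^1$ is linear and which contains a zero $X^*$ of $\zeta$.

If $T=L=1$, this is impossible, since the output $X^1$ contains $\operatorname{ReLU}(Z^1_I)$. So $L\ge2$.

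**Step 3: the second layer.** The set $U_1$ fixes the spaces $\mathcal V_q$ of the second layer, for $q\in Q_2$. Given $s\in\{\pm1\}^{\Omega_1\times I}$, move from $X^*$ to a point of $U_1$ where $Z^1_I=\eta s$ for a small $\eta>0$ and $Z^1_J$ is unchanged. Near this point, $Z^2$ equals

$$\zeta_s=\partial\big((s\odot Z^1_I)G_I+(\sigma\odot Z^1_J)G_J\big).$$

This map is linear and surjective. It vanishes at the point, because the first summand is constant there and $\zeta(X^*)=0$.

Let $\mathcal Z$ be the span of the coordinates of $Z^1$, with these coordinates as a basis. Let $\pi$ be the projection of $\mathcal Z$ that keeps the coefficients in $\Omega_1\times I$. A nontrivial combination of the coordinates of $\zeta_s$ projects to $s\odot g$, where $g_k=G_Ic_k$ at pixel $k$ and $c$ is the coefficient array of the same combination of outputs of $\partial$.

By Lemma 4, $c_k\ne0$ at more than $(K-1)^2$ pixels. At each such pixel, $G_Ic_k$ has more than $d$ nonzero entries, since any $d$ rows of $G$ are independent. So $g$ has more than $m_1$ nonzero entries. Together with $0$, these vectors $g$ form a space $\mathcal C$ that does not depend on $s$.

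Apply Lemma 5 to $\mathcal C$ and each $\pi(\mathcal V_q\cap\mathcal Z)$. By (3), there is an $s$ for which no nontrivial combination of the coordinates of $\zeta_s$ lies in any $\mathcal V_q$. Lemma 6 now gives $\mathcal P(2,2)$. ∎

## B Constructions at Other Depths

We complete the proof of Corollary 1. All the constructions have radius at most $KL\le D/3\le2^{D/16}$.

**Depth $T\le L$.** Put $j=\lceil L/T\rceil\le2L/T$. In each layer, hard heads copy the surrounding window of side $j(K-1)+1$ into the token, whose own pixel is already present. The token-wise map evaluates up to $j$ layers of the CNN at the center and clears the other blocks. The width is at most $(jK)^2D\le4K^2D(L/T)^2$.

**Depth $L<T<2L$.** Theorem 1 gives width $2KD\le2\sqrt2\,KD\sqrt{L/T}$.

**Depth $T\ge2L$.** Put $p=\min\{K,\lfloor\sqrt{T/(2L)}\rfloor\}$ and $k=\lceil K/p\rceil$. Cut each kernel into $p^2$ rectangles with sides at most $k$. A token holds its current pixel, an accumulator and $k$ scratch blocks.

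A rectangle $A\times B$ takes two layers. The first gathers $X_{q+ie_1}$ for $i\in A$ into the scratch blocks. The second has one hard head for each $j\in B$. This head reads the scratch blocks at $q+je_2$, multiplies them by the matrices $W_{(i,j)}$, and adds the result to the accumulator. The scratch blocks are then cleared.

After the last rectangle, the token-wise map adds the bias to the accumulator, applies ReLU, stores the result as the new pixel and clears the accumulator. The depth is $2p^2L\le T$, and the width is $(k+2)D=O\big(D+KD\sqrt{L/T}\big)$. ∎
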